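# How much does memory accelerate limited memory BFGS? Sharp local rates in an adaptive trust region and the advantage of restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the local convergence rate of limited memory BFGS depends on the number $m$ of stored pairs. The setting is the adaptive trust-region method of Ahookhosh, Amini, Kimiaei and Peyghami, with the usual scaling and with the quasi-Newton step tried first. Fix a bound $\kappa>1$ on the condition number of the Hessian at the limiting minimizer. For all $n\ge3$ and $m\ge1$, the worst root convergence factor over smooth, not necessarily convex, functions of $n$ variables is $\exp(-\Theta(1+m/n))$. Thus no finite memory guarantees superlinear convergence, and all memories $m\le n$ have the same worst-case speed up to constants depending on $\kappa$. The lower bound holds even for Hessians that have at most three distinct eigenvalues and differ from the identity by rank at most three. In contrast, suppose that the memory is emptied every $m$ iterations and rejected steps are shortened along their own direction. For a Hessian with $\nu$ distinct eigenvalues, the factor is then $\exp(-\Omega(m/\nu))$ in every dimension, provided $m\ge C\nu\log(2\kappa)$.

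**Keywords:** Unconstrained optimization, limited memory BFGS, adaptive trust region, rate of convergence, restarts.

**MSC(2020):** Primary: 90C53; Secondary: 90C30, 65K05.

## 1. Introduction

The limited memory BFGS method (L-BFGS) is a standard tool for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is continuously differentiable. Its main parameter is the number $m$ of stored curvature pairs. We ask what this parameter buys near a minimizer $x^*$, as measured by the root convergence factor

$$R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}. \tag{1.2}$$

Superlinear convergence requires $R=0$. For $0<R<1$, the asymptotic number of iterations per correct digit is proportional to $1/\log(1/R)$.

**Motivation & history.** Nocedal [15] introduced the sliding window, in which each new pair replaces the oldest one. Liu and Nocedal [12] proved linear convergence for uniformly convex functions; see Mannel [13] for the behaviour near nondegenerate minimizers of nonconvex functions. These analyses bound the eigenvalues of the quasi-Newton matrices, and the resulting rates do not improve as $m$ grows.

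Ahookhosh, Amini, Kimiaei and Peyghami [1] combined the compact L-BFGS formula [4] with a trust-region radius computed from the quasi-Newton step. Their Theorem 3.6 gives superlinear convergence under the Dennis–Moré condition. It leaves open whether limited memory matrices satisfy that condition, and what the rate is when they do not.

Much more is known with full memory. Rodomanov and Nesterov [16] obtained explicit superlinear rates for classical BFGS, and asked whether their results can be applied to L-BFGS. Rates of the form $\exp(-\Omega(k^2/n))$ are known for updates with specially chosen pairs that use Hessian information [9, 11].

Published superlinear results with limited memory change the method. Berahas, Curtis and Zhou [2] aggregate up to $n$ pairs, and observe numerically that ordinary L-BFGS with $m=n$ does not reproduce the BFGS matrices. Gao, Mokhtari and Koppel [8] use greedy pairs and an assumption on the approximation errors. On the negative side, Li, Jiang and Hong [10] showed that the Barzilai–Borwein method fails to be superlinear on an open set of quadratics in every dimension $n\ge4$. We know of no published result giving the dependence of $R$ on $m$ and $n$ for the unmodified L-BFGS update.

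**Content.** Consider runs of the method of [1], as specified in Section 2, that converge to a minimizer whose Hessian is positive definite with condition number at most $\kappa$. We prove the following, with positive constants $C,\gamma,\gamma_0$ independent of $n,m,\kappa$.

1. Every such run satisfies $R\le\exp(-\gamma m/n)$ once $m\ge Cn\kappa^7$. If rejected steps are shortened along their own direction, $m\ge Cn\log(2\kappa)$ suffices (Theorem 3.5).
2. For all $n\ge3$, $m\ge1$ and $\kappa>1$, some run has
$$R=\gamma_0\min\{1,\kappa-1\}\exp(-2m/n).$$
The limiting Hessian has at most three distinct eigenvalues. The objective is a convex quadratic if the memory may initially contain exact pairs of that quadratic. For a start with empty memory, we use a smooth nonconvex function that is quadratic near $x^*$ (Theorem 4.5).
3. Suppose that the memory is emptied every $m$ iterations and rejected steps are shortened along their own direction. If the limiting Hessian has $\nu$ distinct eigenvalues, or $\nu$ sufficiently narrow clusters, then $R\le\exp(-\gamma m/\nu)$ for $m\ge C\nu\log(2\kappa)$ (Theorem 3.6).

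Together with a basic linear rate, the first two statements give the law $\exp(-\Theta(1+m/n))$ for fixed $\kappa>1$. The last two separate the two ways of discarding pairs in the large-scale regime $m\le n$. With three distinct eigenvalues, the worst-case factor of the sliding window stays above a constant, while that of the restarted method decays exponentially in $m$.

Several earlier ideas enter the proofs. Determinants are classical potentials for BFGS [3, 16]; here they must cope with an initial matrix that changes at every iteration. Self-similar trajectories appear in the nonconvergence examples of Dai [7] and Mascarenhas [14]. We construct ours from finite Blaschke products and their Clark measures [5]. The failure of the sliding window is analogous to the linear convergence of unrestarted conjugate gradients from a nonstandard start, found by Crowder and Wolfe [6].

Section 2 specifies the algorithm. Section 3 proves the upper bounds, Section 4 constructs the slow runs, and Section 5 discusses the scope of the results.

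## 2. The algorithm: motivation and structure

Norms are Euclidean or spectral unless indicated otherwise. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The matrix $H_k=B_k^{-1}$ is obtained from $\sigma_k^{-1}I$ by applying

$$H\mapsto\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty} \tag{2.1}$$

for each stored pair $(s,y)$, oldest first. Multiplying a pair by a nonzero scalar does not change (2.1). Put

$$q_k=-H_kg_k,\qquad \operatorname{pred}_k(d)=-g_k^Td-\tfrac12d^TB_kd.$$

For this $q_k$, the adaptive radius in [1, (2.8)–(2.9)] starts from $\|q_k\|$ or $c_1\|q_k\|$.

If the radius satisfies $\Delta\ge\|q_k\|$, the trial step is $d=q_k$, which solves the trust-region subproblem exactly. For $\Delta<\|q_k\|$, we consider two step rules.

**(C)** The step is any $d$ with $\|d\|\le\Delta$ and
$$\operatorname{pred}_k(d)\ge\beta\|g_k\|\min\{\Delta,\|g_k\|/\|B_k\|\},$$
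where $\beta\in(0,1/2]$ is fixed. This includes exact, dogleg and Steihaug–Toint steps.

**(R)** The step is radial: $d=\Delta q_k/\|q_k\|$.

**Algorithm 1.** Choose $x_0$, $m\ge1$, $c\in(0,1)$, $c_1\ge1$, $\mu_1\in(0,1/2]$ and $\mu_2\in[\mu_1,1]$. Start with empty memory and $\sigma_0=1$. While $g_k\ne0$, perform the following steps.

1. Set $\Delta=c_1\|q_k\|$ if $k\ge1$ and $\rho_{k-1}\ge\mu_2$, and $\Delta=\|q_k\|$ otherwise.
2. Compute the trial step $d$ and $\rho_k=(f_k-f(x_k+d))/\operatorname{pred}_k(d)$. If $\rho_k<\mu_1$, replace $\Delta$ by $c\Delta$ and repeat this step.
3. Set $x_{k+1}=x_k+d$.
4. If $s_k^Ty_k>0$, store $(s_k,y_k)$, discard the oldest pair if there are more than $m$, and set $\sigma_{k+1}=y_k^Ty_k/s_k^Ty_k$. Otherwise keep the memory and the scaling unchanged.

Step 4 is the usual scaling and skipping convention of L-BFGS. The *restarted algorithm* also empties the memory before every iteration whose index is a multiple of $m$, but keeps $\sigma_k$.

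## 3. Convergence analysis

We first express the L-BFGS matrix through products of orthogonal projectors. We then show that most iterations in a long block reduce the error by a large factor. The assumptions are as follows.

**(H1)** The algorithm generates an infinite sequence converging to $x^*$. The function $f$ is twice continuously differentiable near $x^*$, with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succ0$.

**(H2)** The symmetric matrix $A\succ0$ has condition number at most $\kappa$, and $\|A^{-1/2}\nabla^2f(x^*)A^{-1/2}-I\|<\eta$.

**Remark 3.1.** If $A=\nabla^2f(x^*)$, then $\eta>0$ may be taken arbitrarily small. Throughout this section, the constants in $O(\eta)$ depend only on $m$ and $\kappa$, and not on $n$.

Set $\Lambda=2\kappa$ and

$$e_k=A^{1/2}(x_k-x^*),\qquad \tilde q_k=A^{1/2}q_k,\qquad \tilde H_k=A^{1/2}H_kA^{1/2}.$$

Let $u_k$ be the unit vector along $e_{k+1}-e_k$, and let $P_k=I-u_ku_k^T$.

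**Lemma 3.2.** *Suppose that (H1) and (H2) hold, with $\eta$ sufficiently small in terms of $m$ and $\kappa$. For either version of the algorithm and all large $k$, the pair $(s_k,y_k)$ is stored, and*

$$f_k-f(x^*)=\tfrac12(1+O(\eta))\|e_k\|^2,\qquad \tilde q_k=-\tilde H_ke_k+O(\eta)\|e_k\|, \tag{3.1}$$

$$\tilde H_k=I+Q(\sigma_k^{-1}A-I)Q^T+O(\eta), \tag{3.2}$$

*where $Q=P_{k-1}P_{k-2}\cdots$ has one factor for each stored pair. The eigenvalues of $\sigma_k^{-1}A$ and $\tilde H_k$ lie in $[\Lambda^{-1},\Lambda]$. Moreover, $q_k$ is accepted whenever*

$$|\tilde q_k^T(e_k+\tilde q_k)|\le\|\tilde q_k\|^2/20. \tag{3.3}$$

*Proof.* The inequality in (H2) holds for all Hessians in a ball about $x^*$. Integration gives the first formula in (3.1), together with

$$A^{-1/2}g_k=e_k+O(\eta)\|e_k\|,\qquad \frac{A^{-1/2}y_k}{\|A^{1/2}s_k\|}=u_k+O(\eta).$$

In particular, $s_k^Ty_k>0$. Since $\sigma_k$ is a Rayleigh quotient of an averaged Hessian, it lies between $(1-\eta)\lambda_{\min}(A)$ and $(1+\eta)\lambda_{\max}(A)$.

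In the new coordinates, the update with pair $i$ is

$$H\mapsto I+P_i(H-I)P_i+O(\eta)(1+\|H\|).$$

Applying it at most $m$ times proves (3.2). Since $\|Q\|\le1$, the eigenvalue bounds and the second formula in (3.1) follow. In particular, $\|\tilde q_k\|\ge\|e_k\|/(2\Lambda)$, and all trial points tend to $x^*$.

Under (3.3), we have $-e_k^T\tilde q_k\ge0.95\|\tilde q_k\|^2$. The ratio for the trial step $q_k$ is therefore

$$2-\frac{\|\tilde q_k\|^2}{-e_k^T\tilde q_k}+O(\eta)\ge0.9>\mu_1.\qquad\square$$

**Lemma 3.3.** *Suppose that (H1) holds and $A=\nabla^2f(x^*)$ has condition number at most $\kappa$. There is $\gamma_1>0$, depending only on $c,\mu_1,\beta$, such that $\|e_{k+1}\|\le(1-\gamma_1\kappa^{-2})\|e_k\|$ for all large $k$.*

*Proof.* Near $x^*$ we have $A/2\preceq\nabla^2f\preceq2A$. Hence $f_k-f(x^*)\le g_k^TA^{-1}g_k$, and a trial step is accepted if $\operatorname{pred}_k(d)\ge2d^TAd$. Lemma 3.2 gives $A/\Lambda\preceq B_k\preceq\Lambda A$.

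Under (C), every radius at most $\beta\|g_k\|/(\Lambda\|A\|)$ is therefore accepted, and the initial radius exceeds this value. The accepted step satisfies

$$\operatorname{pred}_k(d)\ge\frac{c\beta^2\|g_k\|^2}{\Lambda\|A\|}\ge\frac{c\beta^2}{2\kappa^2}\,g_k^TA^{-1}g_k.$$

Under (R), a step $d=\alpha q_k$ has $\operatorname{pred}_k(d)\ge\frac\alpha2g_k^TH_kg_k$ and $d^TAd\le\Lambda\alpha^2g_k^TH_kg_k$. Thus the accepted step has $\alpha\ge c/(4\Lambda)$ and

$$\operatorname{pred}_k(d)\ge\frac{c}{8\Lambda^2}\,g_k^TA^{-1}g_k.$$

In both cases, the ratio test and (3.1), with $\eta$ arbitrarily small, give the claim. $\square$

The next lemma is the main estimate. Its matrices $D_j$ may be unrelated to one another, which allows for both discarding and rescaling.

**Lemma 3.4.** *There are absolute constants $C,\gamma>0$ with the following property. Let $\Lambda\ge2$, $\nu\ge1$, $J\ge0$ and $m\ge C(\nu+J)\log\Lambda$. Let $e_0,\dots,e_m$ be nonzero vectors, with $e_{j+1}-e_j$ parallel to a unit vector $u_j$. Let $Q_0$ be an orthogonal projector of rank at most $\nu$, and put $P_j=I-u_ju_j^T$ and $Q_{j+1}=P_jQ_j$. Suppose that, for $0\le j<m$, vectors $\tilde q_j$ and symmetric matrices $\Lambda^{-1}I\preceq D_j\preceq\Lambda I$ satisfy*

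$$\big\|\tilde q_j+e_j+Q_j(D_j-I)Q_j^Te_j\big\|\le\exp(-m)\|e_j\|,\qquad \|e_{j+1}\|^2\le(1+\exp(-m))\|e_j\|^2. \tag{3.4}$$

*Suppose also that, apart from at most $J$ exceptional indices, $u_j$ is parallel to $\tilde q_j$, and $e_{j+1}=e_j+\tilde q_j$ whenever (3.3) holds. Then*

$$\|e_m\|\le\exp(-\gamma m^2/\nu)\|e_0\|.$$

*Proof.* Put $\vartheta=10^{-4}$, $K=\exp(\vartheta m/\nu)$ and $\varepsilon=3\Lambda/\sqrt K$. For $C$ large enough,

$$\varepsilon\le\frac1{1000\Lambda},\qquad 200\varepsilon\le K^{-1/4},\qquad \exp(-m)\le K^{-1}\le\varepsilon^2.$$

*Step 1: determinant bounds.* For $\tau>0$, let $G_j(\tau)=I+(\tau-1)Q_jQ_j^T$. Then $G_{j+1}=P_jG_jP_j+u_ju_j^T$, so Cramer's rule gives

$$\det G_{j+1}=(u_j^TG_j^{-1}u_j)\det G_j.$$

For $\tau\ge1$ these determinants decrease and remain at least one. For $\tau\le1$ they increase and remain at most one. Hence

$$\sum_{j<m}\big|\log u_j^TG_j(\tau)^{-1}u_j\big|\le\nu|\log\tau|. \tag{3.5}$$

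The matrix $I+Q_j(D_j-I)Q_j^T$ lies between $G_j(1/\Lambda)$ and $G_j(\Lambda)$. By (3.4), we can add to it a multiple of a reflection, of norm at most $\exp(-m)$, to obtain a symmetric matrix $\hat H_j$ with $\tilde q_j=-\hat H_je_j$. Define

$$W_j=(I+KQ_jQ_j^T)^{-1},\qquad \|x\|_j=(x^TW_jx)^{1/2},$$

$$a_j=\|u_j\|_j,\qquad b_j=u_j^T\hat H_j^{-1}u_j,\qquad \ell_j=|\log b_j|+\log(1/a_j).$$

Using (3.5) with $\tau=1/\Lambda$, $\Lambda$ and $1+K$, we obtain for large $C$

$$\sum_{j<m}\ell_j\le2\nu\log\Lambda+2m\Lambda\exp(-m)+\frac\nu2\log(1+K)\le2\vartheta m. \tag{3.6}$$

*Step 2: a recursion for angles.* Let $\chi_j$ be the cosine of the angle between $e_j$ and $-\tilde q_j$. The spectrum of $\hat H_j$ lies in $[1/(2\Lambda),2\Lambda]$, so $1/(2\Lambda)\le\chi_j\le1$. In particular, $\varepsilon\le\chi_j/100$. For nonexceptional $j$,

$$|u_j^Te_j|=\chi_j\|e_j\|=b_j\|\tilde q_j\|,\qquad \tilde q_j^T(e_j+\tilde q_j)=(1-b_j)\|\tilde q_j\|^2. \tag{3.7}$$

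Since $\|Q_jz\|_j\le\|z\|/\sqrt K$ for every $z$, and $\|D_j-I\|\le\Lambda-1$, (3.4) implies

$$\|e_j+\tilde q_j\|_j\le\tfrac\varepsilon3\|e_j\|,\qquad \|P_j(e_j+\tilde q_j)\|_{j+1}\le\tfrac\varepsilon3\|e_j\|. \tag{3.8}$$

Suppose that $j\le m-2$ and that neither $j$ nor $j+1$ is exceptional. Then $P_je_{j+1}=P_j(e_j+\tilde q_j)$, and so

$$\tilde q_{j+1}=(e_{j+1}+\tilde q_{j+1})-P_j(e_j+\tilde q_j)-(u_j^Te_{j+1})u_j.$$

The left side has norm $a_{j+1}\|\tilde q_{j+1}\|$ in $\|\cdot\|_{j+1}$. By (3.7) and (3.8),

$$\chi_{j+1}\|e_{j+1}\|\le\exp(\ell_{j+1})\big(|u_j^Te_{j+1}|+\varepsilon\|e_j\|\big). \tag{3.9}$$

It follows that

$$\chi_{j+1}\le4\exp(\ell_{j+1})\chi_j. \tag{3.10}$$

Indeed, this is trivial if $\chi_j\ge1/2$. Otherwise $\|e_{j+1}\|\ge\|P_je_j\|\ge\|e_j\|/2$, and (3.4) gives $|u_j^Te_{j+1}|^2\le2\chi_j^2\|e_j\|^2$. Now (3.9) applies.

*Step 3: either the error or the cosine decreases.* Call $j\le m-2$ *regular* if $j$ and $j+1$ are nonexceptional and $\ell_j,\ell_{j+1}\le0.01$. At a regular index, (3.7) implies (3.3), so $e_{j+1}=e_j+\tilde q_j$. Call a regular index *fast* if $\|e_{j+1}\|\le100\varepsilon\|e_j\|$, and *slow* otherwise.

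We claim that $\chi_{j+1}\le\chi_j/2$ at every slow index. If $\chi_j<1/2$, then $\|e_{j+1}\|\ge\|e_j\|/2$ and

$$|u_j^Te_{j+1}|=|1-b_j^{-1}|\,\chi_j\|e_j\|\le0.02\chi_j\|e_j\|,$$

so the claim follows from (3.9). If $\chi_j\ge1/2$, apply Cauchy–Schwarz to the two terms of $I=W_j+(I-W_j)$. With (3.8), this gives

$$|u_j^Te_{j+1}|\le\|e_{j+1}\|_j+\sqrt{1-a_j^2}\,\|e_{j+1}\|\le\varepsilon\|e_j\|+0.15\|e_{j+1}\|.$$

Since $j$ is slow, (3.9) yields $\chi_{j+1}\le0.17\exp(0.01)<1/4$. This proves the claim.

At a fast index, $1-\chi_j^2\le(100\varepsilon)^2\le1/400$. Therefore $\log(\chi_{j+1}/\chi_j)\le0.002$.

*Step 4: counting.* By (3.6), at most $2J+400\vartheta m$ indices are irregular. Let $S$ be the number of slow indices. Sum $\log(\chi_{j+1}/\chi_j)$ over $j\le m-2$. When $j$ or $j+1$ is exceptional use the bound $\log(2\Lambda)$, and at the other irregular indices use (3.10). We obtain

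$$S\log2\le(2J+1)\log(2\Lambda)+400\vartheta m\log4+2\vartheta m+0.002m.$$

Thus the number of indices that are not fast is at most $0.13m$ plus an absolute multiple of $(J+1)\log\Lambda$. For large $C$, at least $m/2$ indices are fast. By (3.4),

$$\|e_m\|\le(200\varepsilon)^{m/2}\|e_0\|\le\exp\big(-\vartheta m^2/(8\nu)\big)\|e_0\|.\qquad\square$$

We can now bound the rate of the sliding window.

**Theorem 3.5.** *Suppose that Algorithm 1 satisfies (H1) and that $\nabla^2f(x^*)$ has condition number at most $\kappa$. Then*

$$R\le\exp(-\gamma m/n)$$

*in each of the following cases:*

*(i) rule (R) is used and $m\ge Cn\log(2\kappa)$;*

*(ii) rule (C) is used and $m\ge C'n\kappa^7$.*

*Here $C$ and $\gamma$ are absolute, and $C'$ depends only on $c,\mu_1,\beta$.*

*Proof.* Take $A=\nabla^2f(x^*)$. Consider a sufficiently late block of $m$ iterations, renumbered from zero, and let $Q_0=I$. At iteration $j$, the product in (3.2) is $Q_jQ'$, where $Q'$ comes from the stored pairs that precede the block. Set

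$$D_j=I+Q'(\sigma_j^{-1}A-I)Q'^T.$$

Its spectrum lies in $[\Lambda^{-1},\Lambda]$. For small $\eta$, Lemma 3.2 and the decrease of $f$ give (3.4).

Under (R), Lemma 3.4 applies with $\nu=n$ and $J=0$. Every late block then reduces the error by the factor $\exp(-\gamma m^2/n)$, which proves (i).

Under (C), declare $j$ exceptional if $q_j$ is rejected. We must bound the number $J$ of these indices. If $\|e_j+\tilde q_j\|\le\|e_j\|/21$, then (3.3) holds. Hence, by (3.4), every exceptional index satisfies

$$p_j:=\frac{\|Q_j^Te_j\|}{\|e_j\|}\ge\frac1{22\Lambda}.$$

Since $P_je_j=P_je_{j+1}$, we have

$$Q_j^Te_j=Q_{j+1}^Te_{j+1}+(u_j^Te_j)Q_j^Tu_j.$$

Lemma 3.3 now gives $p_j\le(1-\gamma_1\kappa^{-2})p_{j+1}+\|Q_j^Tu_j\|$. Also $p_m\le1$ and

$$\sum_{j<m}\|Q_j^Tu_j\|^2=\|Q_0\|_F^2-\|Q_m\|_F^2\le n.$$

The triangle inequality in $\mathbb R^m$ yields $(\sum_{j<m}p_j^2)^{1/2}\le2\sqrt n\,\kappa^2/\gamma_1$. Thus $J$ is at most a constant times $n\kappa^6$, and Lemma 3.4 proves (ii). $\square$

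After a restart, the steps stay close to a Krylov subspace. This replaces $n$ by the number of distinct eigenvalues.

**Theorem 3.6.** *Let $m\ge C\nu\log(2\kappa)$. There is $\eta_0=\eta_0(m,\kappa)>0$, independent of $n$, with the following property. Suppose that the restarted algorithm with rule (R) satisfies (H1), and that (H2) holds with $\eta=\eta_0$ for a matrix $A$ with at most $\nu$ distinct eigenvalues. Then*

$$R\le\exp(-\gamma m/\nu).$$

*Proof.* Consider a late block beginning at a restart, renumber it from zero, and normalize $\|e_0\|=1$. It suffices to prove $\|e_m\|\le\tau:=\exp(-\gamma m^2/\nu)$.

By (3.1) and the decrease of $f$, we have $\|e_j\|\le2\|e_i\|$ for $i\le j$. We may therefore assume that $\tau/2\le\|e_j\|\le2$ throughout the block. Note that $\tau\ge\exp(-\gamma m^2)$.

Let $\Pi$ be the orthogonal projector onto the span of the components of $e_0$ in the eigenspaces of $A$. It has rank at most $\nu$ and commutes with $A$.

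We show inductively that $e_j$ and $u_j$ are within $O(\eta)$ of its range. Suppose that this holds for $e_j$ and $u_0,\dots,u_{j-1}$. Then $P_{j-1}\cdots P_0$ commutes with $\Pi$ up to $O(\eta)$. With $Q_j=P_{j-1}\cdots P_0\Pi$, Lemma 3.2 gives

$$\tilde q_j=-e_j-Q_j(\sigma_j^{-1}A-I)Q_j^Te_j+O(\eta). \tag{3.11}$$

This vector is within $O(\eta)$ of the range of $\Pi$, and its norm is at least $\tau/(4\Lambda)$. Since the step is radial, $u_j$ is also within $O(\eta)$ of that range. So is $e_{j+1}$, because $\|e_{j+1}-e_j\|\le4$.

For sufficiently small $\eta_0$, (3.1) and (3.11) imply (3.4). Apply Lemma 3.4 with $Q_0=\Pi$, $D_j=\sigma_j^{-1}A$ and $J=0$. $\square$

**Remark 3.7.** Theorems 3.5(i) and 3.6 use only three properties of the step: it is parallel to $q_k$, it decreases $f$, and it equals $q_k$ under (3.3). For small $\eta$, (3.3) implies the strong Wolfe conditions with sufficient decrease constant at most $1/4$ and curvature constant at least $1/10$. Both results therefore hold for L-BFGS with such a line search, provided the unit step is tried first.

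## 4. Worst-case examples

We construct runs in which every iteration applies the same rotation and the same contraction to the error.

**Lemma 4.1.** *Let $T$ be orthogonal, $v$ a unit vector, and $0<r\le1/2$. Put*

$$P=I-vv^T,\qquad Z=PT,\qquad e=(rT-I)^{-1}v.$$

*Suppose that $M$ is symmetric, commutes with $T$, has norm less than one, and satisfies*

$$v^TMv=0,\qquad (Z^T)^mMZ^me=-rTe. \tag{4.1}$$

*Let $A=I+M$, $f(x)=\frac12x^TAx$ and $\hat x_k=A^{-1/2}(rT)^ke$ for $k\in\mathbb Z$. If Algorithm 1 is at $\hat x_k$, with the preceding $m$ pairs of this sequence in memory and the corresponding scaling, then it accepts $q_k$ and moves to $\hat x_{k+1}$.*

*Proof.* In the coordinates of Section 3, $e_{i+1}-e_i=r^iT^iv$. Hence $P_i=T^iPT^{-i}$, and every scaling equals $v^TAv=1$.

By symmetry it suffices to take $k=0$. We have $P_{-1}\cdots P_{-m}=(Z^T)^mT^m$. Formula (3.2) is exact for a quadratic, so

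$$\tilde H_0=I+(Z^T)^mMZ^m,\qquad e+\tilde q_0=rTe.$$

The ratio is $(1-r^2)\|e\|^2/e^T(e-rTe)\ge1-r\ge\mu_1$. $\square$

To solve (4.1), we prescribe the eigenvalues of $Z$. Choose $2N$ points $\lambda$ in the open unit disk, symmetric under conjugation, and put

$$b(z)=\prod_\lambda\frac{z-\lambda}{1-\bar\lambda z},\qquad \theta(z)=zb(z),\qquad b_0=b(0).$$

Then $b(\pm1)=1$. At a point $\zeta$ of the unit circle, the argument of $\theta$ increases at the rate

$$\frac1{w_\zeta}:=1+\sum_\lambda\frac{1-|\lambda|^2}{|\zeta-\lambda|^2}. \tag{4.2}$$

The set $\Omega=\{\zeta:\theta(\zeta)=1\}$ therefore consists of $2N+1$ points of the circle. It is symmetric under conjugation, contains $1$, and does not contain $-1$. Partial fractions give

$$\sum_{\zeta\in\Omega}\frac{w_\zeta}{1-z\bar\zeta}=\frac1{1-\theta(z)},\qquad F(z):=\sum_{\zeta\in\Omega}\frac{w_\zeta}{\zeta-z}=\frac{b(z)}{1-\theta(z)}. \tag{4.3}$$

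In particular, the weights sum to one. They form the Clark measure of $\theta$ [5].

Identify $\mathbb R^{2N+1}$ with the functions $x:\Omega\to\mathbb C$ satisfying $x(\bar\zeta)=\overline{x(\zeta)}$, with inner product

$$[x,y]=\sum_{\zeta\in\Omega}w_\zeta\,x(\bar\zeta)y(\zeta).$$

The same formula extends this product bilinearly to all complex functions. Let $T$ be multiplication by $\zeta$ and let $v=1$, so that $e(\zeta)=1/(r\zeta-1)$. The operator $M$ will be multiplication by a real function with $M(\bar\zeta)=M(\zeta)$. It is then symmetric and commutes with $T$.

For $|z|<1$, write $v_z(\zeta)=1/(\zeta-z)$. Partial fractions show that

$$[v,Tv]=b_0,\qquad [v,Te]=-F(r),\qquad [v_z,Te]=\frac{F(z)-F(r)}{r-z}\quad(z\ne r). \tag{4.4}$$

We shall impose $F(r)=F(0)$, that is,

$$(1+rb_0)\,b(r)=b_0. \tag{4.5}$$

When the zeros of $b$ are distinct and nonreal, define on the whole unit circle

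$$Y(\zeta)=\sum_{b(\lambda)=0}\frac{c_\lambda\lambda^m}{\zeta-\lambda},\qquad c_\lambda=\frac1{(1-\theta(r))(r\lambda-1)\theta'(\lambda)}. \tag{4.6}$$

Note that $Y(\bar\zeta)=\overline{Y(\zeta)}$.

**Lemma 4.2.** *Suppose that the zeros of $b$ are distinct and nonreal, and that (4.5) holds. Then*

$$[e,Te]=b_0\sum_{b(\lambda)=0}\frac{c_\lambda}{\lambda-r}, \tag{4.7}$$

*and the second equation in (4.1) is equivalent to*

$$\lambda^m(\lambda-r)[v_\lambda,MY]=-rb_0\qquad\text{for every zero }\lambda\text{ of }b. \tag{4.8}$$

*Proof.* If $\theta(\lambda)=0$, then $Tv_\lambda=v+\lambda v_\lambda$ and $[v,Tv_\lambda]=1$ by (4.3). Thus $Zv_\lambda=\lambda v_\lambda$. These $2N+1$ eigenvectors form a complex basis.

The rational function

$$\frac{1/\theta(z)-\theta(r)}{(1-\theta(r))(rz-1)}$$

agrees with $e$ on $\Omega$ and vanishes at infinity. Its singularity at $1/r$ is removable, because $\theta(1/r)=1/\theta(r)$. Its partial fraction expansion gives $e=\sum_{\theta(\lambda)=0}c_\lambda v_\lambda$, with $c_0$ also defined by (4.6). Hence $Z^me=Y$ on $\Omega$.

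By (4.4) and (4.5), $[v_0,Te]=0$, while $[v_\lambda,Te]=b_0/(\lambda-r)$ at the zeros of $b$. This proves (4.7). Testing the second equation of (4.1) against the eigenbasis gives (4.8); the test against $v_0$ holds automatically. $\square$

The next lemma makes $2N$ eigenvalues of $Z$ satisfy a single scalar equation. A matrix $M$ of rank three then satisfies all the conditions (4.8) at once.

**Lemma 4.3.** *There are absolute constants $C_0,C_1,r_0>0$ such that, whenever $N\ge1$, $m\ge C_0N$ and $0<r\le r_0$, system (4.1) has a solution in dimension $2N+1$ with*

$$\operatorname{rank}M=3,\qquad \|M\|\le C_1r\exp(0.4m/N).$$

*The matrix $M$ has two distinct nonzero eigenvalues.*

*Proof.* We first fix a sufficiently small absolute constant $\phi>0$ and put $r_0=\phi$. We then take $C_0$ sufficiently large in terms of $\phi$. The unknown parameters are

$$(t,\psi,\xi)\in\mathcal K=[0.3,0.4]\times[0.6,\pi/2]\times\{\xi\in\mathbb C:|\xi|\le1\}.$$

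Put $\omega=\exp(i\psi)$, $\delta=\exp(-mt/(2N))$ and

$$h(z)=\frac1{1-z}-\frac{\xi}{2(\bar\omega-z)}-\frac{\bar\xi}{2(\omega-z)}.$$

*Step 1: choice of the zeros.* On $U=\{z:|z-1|<1/4,\ \operatorname{Im}z>\phi/2\}$, both $|\omega-z|$ and $|\bar\omega-z|$ exceed $0.34$. Hence $|(1-z)h(z)-1|<3/4$. With principal logarithms,

$$G(z)=\log(z-r)+\log\big((1-z)h(z)\big)-\log(1-z)$$

is holomorphic on $U$ and continuous in the parameters. Both $G$ and $G'$ are bounded in terms of $\phi$ alone.

For $1\le j\le N$, let

$$z_j=\exp\Big(-\frac t{2N}+\frac{2\pi i}m\Big(\Big\lfloor\frac{m\phi}{2\pi}\Big\rfloor+j\Big)\Big).$$

The closed disk of radius $\phi/4$ about $z_j$ lies in $U$. For large $C_0$, the map $z\mapsto z_j\exp(-G(z)/m)$ is a contraction of this disk into itself. Its fixed point $\lambda_j$ depends continuously on the parameters. The fixed points are distinct, since $\lambda_j\exp(G(\lambda_j)/m)=z_j$.

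Take the $\lambda_j$ and their conjugates as the zeros of $b$. Since $z_j^m=\delta$ and $h(\bar z)=\overline{h(z)}$, every zero satisfies

$$\lambda^m(\lambda-r)h(\lambda)=\delta. \tag{4.9}$$

Put $\lambda_*=\exp(-t/(2N))$. For large $C_0$,

$$\lambda=\lambda_*+O(\phi),\qquad 1-|\lambda|^2=(1-\lambda_*^2)(1+O(\phi)),\qquad b_0=\exp(-t)+O(\phi). \tag{4.10}$$

All constants in $O(\phi)$ are absolute, and $2N(1-\lambda_*^2)\le2t<1$.

*Step 2: choice of the parameters.* Define continuous functions on $\mathcal K$ by

$$V_1=\frac1r\Big(\frac{b_0}{b(r)}-1\Big)-b_0,\qquad V_2=\psi-\int_\psi^\pi\sum_\lambda\frac{1-|\lambda|^2}{|\exp(iu)-\lambda|^2}\,du,\qquad V_3=\xi Y(1)-Y(\omega).$$

The equation $V_1=0$ is (4.5). Since $b(-1)=1$, we have $\theta(\omega)=\exp(iV_2)$, so $V_2=0$ implies $\omega\in\Omega$.

Use (4.10) in the definition of $V_2$ and in the identity

$$\log\frac{b_0}{b(r)}=\int_0^r\sum_\lambda\frac{1-|\lambda|^2}{(\lambda-x)(1-\bar\lambda x)}\,dx.$$

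This gives

$$V_1=4N\sinh\frac t{2N}-\exp(-t)+O(\phi),\qquad V_2=\psi-4N\arctan\Big(\tanh\frac t{4N}\cot\frac\psi2\Big)+O(\phi).$$

Since $2t\le4N\sinh(t/(2N))\le4\sinh(t/2)$, the main part of $V_1$ is below $-0.1$ at $t=0.3$ and above $0.1$ at $t=0.4$.

The main part of $V_2$ is at least $\pi/2-0.4$ at $\psi=\pi/2$. At $\psi=0.6$, concavity of $x\mapsto\arctan(\tanh x\cot0.3)$ on $x\ge0$ bounds it above by

$$0.6-4\arctan(\tanh0.075\,\cot0.3)<-0.3.$$

For small $\phi$, the functions $V_1$ and $V_2$ have these same signs on the corresponding faces of $\mathcal K$.

By Brouwer's theorem, the map $p\mapsto\operatorname{Proj}_{\mathcal K}(p-V(p))$ has a fixed point, where $V=(V_1,V_2,V_3)$. At that point, $-V$ lies in the outward normal cone of $\mathcal K$. The signs above force $t$ and $\psi$ to be interior, so $V_1=V_2=0$.

Now (4.6), (4.9) and (4.7) give

$$Y(1)-\operatorname{Re}\big(\bar\xi Y(\omega)\big)=\sum_\lambda c_\lambda\lambda^mh(\lambda)=\frac{\delta\,[e,Te]}{b_0}\ge\frac\delta2. \tag{4.11}$$

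The inequality holds because $e=-v+O(r)$, so that $[e,Te]=b_0+O(r)$, and $b_0\ge1/2$.

If $|\xi|=1$, (4.11) says that $\operatorname{Re}(\bar\xi V_3)>0$, which contradicts the normal cone condition. Hence $|\xi|<1$ and $V_3=0$. Thus $Y(\omega)=\xi Y(1)$, and (4.11) gives $Y(1)\ge\delta/2$.

*Step 3: choice of $M$.* Set

$$\alpha=-\frac{rb_0}{\delta Y(1)},\qquad M(1)=\frac\alpha{w_1},\qquad M(\omega)=M(\bar\omega)=-\frac\alpha{2w_\omega},$$

and let $M$ vanish on the rest of $\Omega$. Then $[v,Mv]=0$ and $[v_\lambda,MY]=\alpha Y(1)h(\lambda)$. Therefore (4.9) implies (4.8).

Finally, $|\alpha|\le2r\delta^{-2}\le2r\exp(0.4m/N)$. Every zero of $b$ is at distance at least $\phi/2$ from $1$ and from $\omega$. By (4.2), $1/w_1$ and $1/w_\omega$ are bounded by an absolute constant. This proves the norm bound. $\square$

It remains to cover the finitely many memories $m<C_0$.

**Lemma 4.4.** *For every fixed $m\ge1$ and all sufficiently small $r>0$, system (4.1) has a solution in dimension three with $\|M\|=O(r)$, in which $M$ has at most two distinct eigenvalues.*

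*Proof.* Take

$$b(z)=\frac{z^2-\tau z+b_0}{1-\tau z+b_0z^2},\qquad \tau=\frac{r+b_0r^2+b_0^2(1-r)}{1-b_0+rb_0}.$$

This choice of $\tau$ is equivalent to (4.5). Write $\Omega=\{1,\omega,\bar\omega\}$, and let $\mathbf 1_1$ be the indicator function of the point $1$.

*Case $m=1$.* Take $b_0$ near zero and put $a=\operatorname{Re}\omega$. Summing the roots of $\theta=1$ gives $2a=\tau+b_0-1$, and (4.4) gives $w_1(1-a)=b_0-a$. Define

$$M_0=r^2-2ra,\qquad M=M_0-\frac{2r(1-a)}{1-b_0+rb_0}\mathbf 1_1.$$

By (4.4), $Ze=\zeta e+b_0$. The identity

$$M_0(\zeta e+b_0)+r\zeta^2e-r-b_0M_0=r(\zeta^2-2a\zeta+1)e$$

shows that $MZe=-rT^2e+(r+b_0M_0)v$ on $\Omega$. Since $[v,T^2e]=[v_0,Te]=0$, it follows that $Z^TMZe=-rTe$.

The remaining condition $[v,Mv]=0$ is

$$(r-2a)(1-b_0+rb_0)-2(b_0-a)=0.$$

At $r=0$, the left side is $-3b_0+O(b_0^2)$. The implicit function theorem gives a solution $b_0=O(r)$, and then $\|M\|=O(r)$.

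*Case $m\ge2$.* Take $M=\alpha M_1$, where $M_1=\mathbf 1_1/w_1-1$. Then $[v,Mv]=0$. For zeros $\lambda,\lambda'$ of $b$, (4.3) gives

$$L(\lambda,\lambda'):=[v_\lambda,M_1v_{\lambda'}]=\frac1{(1-\lambda)(1-\lambda')}-\frac1{1-\lambda\lambda'}.$$

We use parameters for which $b$ has a zero $\lambda$ in the upper half-plane. By Lemma 4.2, it suffices to make

$$X=\lambda^m(\lambda-r)\big(c_\lambda\lambda^mL(\lambda,\lambda)+\overline{c_\lambda}\,\bar\lambda^mL(\lambda,\bar\lambda)\big)$$

real and bounded away from zero, and then to take $\alpha=-rb_0/X$.

First let $r=0$, so that $\tau=b_0^2/(1-b_0)$. Let $b_*\in(1/2,1)$ solve $b_*^3=4(1-b_*)^2$. For $1/2<b_0<b_*$, the zeros are nonreal. Using $|\lambda|^2=b_0$ and $|1+\lambda|^2=1/(1-b_0)$, we find

$$\frac{|L(\lambda,\bar\lambda)|^2}{|L(\lambda,\lambda)|^2}=\frac{b_0(3b_0-2)^2}{4(1-b_0)^5}=1-\frac{(1-2b_0)^2\big(4(1-b_0)^2-b_0^3\big)}{4(1-b_0)^5}<1.$$

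Thus the first term of $X$ is strictly larger in modulus than the second, and $X\ne0$. That first term equals

$$\frac{i(1-b_0)}{\operatorname{Im}\lambda}\cdot\frac{\lambda^{2m+1}}{1-\lambda}.$$

Its argument is $\pi/2+\Psi$, where $\Psi=(2m+1)\arg\lambda-\arg(1-\lambda)$.

As $b_0\to b_*$, we have $\Psi\to0$. At $b_0=1/2$, we have $\lambda=(1+i\sqrt7)/4$ and $1-\lambda=-2\lambda^2$. There $\arg\lambda>\pi/3$, so $\Psi=\pi+(2m-1)\arg\lambda>2\pi$.

Hence $\Psi$ takes the values $\pi$ and $2\pi$ at two points of $(1/2,b_*)$, and $\operatorname{Im}X$ has opposite signs at these points. For small $r>0$, the signs persist and $|X|$ stays bounded below on the compact interval between them. The intermediate value theorem supplies the required $b_0$. On that interval $M_1$ is bounded, by (4.2), so $\|M\|=O(r)$. $\square$

We now obtain the lower bound, and show that the slow trajectories can be reached from empty memory.

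**Theorem 4.5.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $n\ge3$, $m\ge1$, $\kappa>1$ and*

$$r=\gamma_0\min\{1,\kappa-1\}\exp(-2m/n).$$

*There is an $n\times n$ matrix $A\succ0$ with condition number at most $\kappa$, at most three distinct eigenvalues and $\operatorname{rank}(A-I)\le3$, for which the following statements hold under either step rule.*

*(i) On $\frac12x^TAx$, Algorithm 1, started at a suitable point with $m$ suitable pairs $(s,As)$ in memory, accepts every $q_k$ and converges with $R=r$.*

*(ii) There are points $x_0,x^*$ and a $C^\infty$ function $f$, equal to $\frac12(x-x^*)^TA(x-x^*)$ outside a compact set not containing $x^*$, such that Algorithm 1, started at $x_0$ with empty memory, accepts every $q_k$ and converges to $x^*$ with $R=r$.*

*Proof.* If $m<C_0$, use Lemma 4.4. Otherwise use Lemma 4.3 with

$$N=\min\{\lfloor(n-1)/2\rfloor,\lfloor m/C_0\rfloor\},$$

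for which $m/N\le\max\{4m/n,2C_0\}$. For small $\gamma_0$, both cases give $\|M\|\le\frac13\min\{1,\kappa-1\}$. Extend $M$ by zero and $T$ by the identity to $\mathbb R^n$, and put $A=I+M$. Lemma 4.1 proves (i).

For (ii), we prescribe gradients at finitely many points so that full steps load nonzero multiples of the pairs

$$\hat s_j=\hat x_{j+1}-\hat x_j,\qquad \hat y_j=A\hat s_j,\qquad 0\le j<m.$$

*A preliminary pair.* The spans of $\{Z^iv\}_{i\ge0}$ and $\{T^iv\}_{i\ge0}$ coincide and contain $e$. Since $Z^me\ne0$ by (4.1), we have $Z^jv\ne0$ for $j\le m$. Choose a unit vector $p$ not orthogonal to any $A^{1/2}Z^jv$ with $j<m$, and a small $\epsilon>0$.

Assign the gradient $-p$ at $x_0$ and the gradient $(\epsilon-1)p$ at $x_0+p$. This stores the pair $(p,\epsilon p)$.

Let $B^{(j)}$ be the model matrix when the memory contains this pair followed by the first $j$ desired pairs. For small $\epsilon$,

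$$B^{(j)}\hat s_j\ne\hat y_j,\qquad 0\le j<m. \tag{4.12}$$

For $j=0$, this follows from $B^{(0)}=\epsilon I$. For $j\ge1$, the scaling is one. With $u=T^jv$, $z=Z^jv$ and $\tilde H=A^{1/2}(B^{(j)})^{-1}A^{1/2}$, the update formula gives

$$u^T(\tilde H-I)u=z^TMz+(\epsilon^{-1}-1)(p^TA^{1/2}z)^2>0.$$

Hence $\tilde Hu\ne u$, which is (4.12).

*Changing the gradient without changing the memory.* Suppose that the current gradient is $g\ne0$ and the current inverse matrix is $H$. Let $h\ne0$ be any desired direction.

If $g^THh\ne0$, assign the gradient $th$ at the next point, where $|t|$ is large and $t\,g^THh>0$. Then

$$s^Ty=g^THg-t\,g^THh<0,$$

so the pair is skipped. If $g^THh=0$, do this first with $g+h$ and then with $h$. In each case, a large $|t|$ places the following iterate away from all earlier ones.

*Loading the pairs.* For $j=0,\dots,m-1$, use this operation to reach a point $x'$ with gradient $th$, where $h=-B^{(j)}\hat s_j$. The next point is $x'+t\hat s_j$. Assign it the gradient $t(h+\hat y_j)$, which is nonzero by (4.12). This stores $(t\hat s_j,t\hat y_j)$.

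If $H_+$ is the new inverse matrix, the secant equation shows that the following point is $x'-tH_+h$. For large $|t|$, both new points differ from all earlier points. They differ from each other because the assigned gradient is nonzero. Storing the last desired pair discards the preliminary one.

*Joining the quadratic.* Finally, reach a point $x'$ with gradient $tA\hat x_m$ without changing the memory. Put

$$x^*=x'-t\hat x_m,\qquad \bar f(x)=\tfrac12(x-x^*)^TA(x-x^*).$$

By Lemma 4.1, the run on $\bar f$ continues through the points $x^*+t\hat x_k$, $k\ge m$. For large $|t|$, the closure of this trajectory avoids all the points visited before $x'$.

Assign function values at those earlier points, working backwards from $\bar f(x')$, so that every ratio equals one. Around each such point, add to $\bar f$ an affine function times a smooth cutoff, to produce the prescribed value and gradient. Choose the supports to be compact, disjoint from one another, and disjoint from the closure of the later trajectory. The resulting function has the required properties. $\square$

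The functions in (ii) have bounded level sets, and the matrices $B_k$ along these runs are bounded. They therefore satisfy the standing assumptions of [1], and every step is $-B_k^{-1}g_k$. Consequently, the Dennis–Moré hypothesis in [1, Theorem 3.6] cannot be dropped for any memory size.

**Corollary 4.6.** *Let $R^*(n,m,\kappa)$ be the supremum of $R$ over all objectives and runs of Algorithm 1 that satisfy (H1), with $\nabla^2f(x^*)$ of condition number at most $\kappa$. For either step rule and all $n\ge3$, $m\ge1$ and $\kappa>1$,*

$$\gamma_0\min\{1,\kappa-1\}\exp(-2m/n)\le R^*(n,m,\kappa)\le\exp\big(-\gamma_2\kappa^{-9}(1+m/n)\big),$$

*where $\gamma_2>0$ depends only on $c,\mu_1,\beta$.*

*Proof.* The lower bound is Theorem 4.5(ii). We may assume $C'\ge C\ge1$ in Theorem 3.5. That theorem gives the upper bound when $m\ge C'n\kappa^7$. Otherwise $1+m/n\le2C'\kappa^7$, and Lemma 3.3 gives $R\le\exp(-\gamma_1\kappa^{-2})$, which suffices. $\square$

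## 5. Concluding remarks

For a fixed bound $\kappa>1$ on the condition number and $n\ge3$, the worst-case local speed $\log(1/R)$ of Algorithm 1 is proportional to $1+m/n$. A Hessian with only three distinct eigenvalues does not improve this law, because the sliding window can keep many old directions active indefinitely. Emptying the memory removes those directions. With radial steps and $m\ge C\nu\log(2\kappa)$, the speed is then at least proportional to $m/\nu$ in every dimension.

These are worst-case asymptotic results. The slow trajectories are special, and we do not claim that they are typical or that restarting is faster on typical problems. The dependence on $\kappa$ is not shown to be sharp, and the cluster width allowed by our proof of Theorem 3.6 is very small. The construction from empty memory uses negative curvature during finitely many iterations. Whether the same lower bound holds from empty memory for strongly convex functions remains open.
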